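\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\CCC}{\mathrm{CCC}}
\newcommand{\hC}{\widehat C_N}
\newcommand{\tC}{\widetilde C_N}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\medskip}
\newcommand{\subhead}[1]{\par\medskip\noindent{\sf #1}\par\nopagebreak\medskip}
\newcommand{\stat}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\tt How accurately can the contrast comparison curve be estimated? Asymptotic minimax risks for the two-sample rank process and its B-plots}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Summary}

\noindent
\'Cmiel and Ledwina display the difference between two continuous distributions by a B-plot, a standardised rank process evaluated on a grid. They compute the exact variance of this process when the distributions coincide. We determine its worst-case accuracy when they do not. For all sample sizes and all continuous pairs, the linearly interpolated unweighted process has mean integrated squared error at most $1/3$, about twice the null value. Suppose now that the fraction of the $N$ observations in the first sample converges to a limit in $(0,1)$. Then no estimator, rank-based or not, achieves a smaller constant, and the minimax risk falls short of $1/3$ by a term of exact order $N^{-1/3}$. The B-plot is asymptotically minimax, for the average squared error of its bars, on grids with many more than $\sqrt N$ points (up to $N$) and on grids with many fewer. The two constants differ. For equal sample sizes they are $2$ on fine grids and about $2.80$ on growing coarse grids, against a null value of $1$. We also express the asymptotic minimax area error for the ROC curve through the perimeter of an ellipse.

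\head{Content}

\noindent
1. Introduction\\
2. Preliminaries: notation, contrast function and its empirical versions\\
3. Accuracy of the unweighted process

3.1. A bound for all pairs and all sample sizes

3.2. Matching lower bounds

3.3. The second-order term

\noindent
4. Accuracy of B-plots and of the empirical ROC curve

4.1. Fine and coarse grids

4.2. Comparison with the ROC scale

\noindent
5. Discussion\\
Appendix A: Rank paths and staircase alternatives\\
Appendix B: Proofs\\
References

\head{1. Introduction}

A plot comparing two samples is read in two ways. It provides evidence against the equality of the underlying distribution functions (cdf's) $F$ and $G$. Once equality is rejected, it also serves as an estimate of how $F$ and $G$ differ. The B-plots of \'Cmiel \& Ledwina (2025) are used for both purposes. The object they estimate is the contrast comparison curve of Ledwina \& Zagda\'nski (2024); see also Ledwina (2026). A main argument for these plots is the stability of the underlying rank process. The argument rests on exact moments under $F=G$, given in Proposition 2 of \'Cmiel \& Ledwina (2025), and on the boundedness of the asymptotic variance under $F\ne G$. We ask how much accuracy can be guaranteed for all $F$ and $G$, and whether another procedure could guarantee more.

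For one sample, the answer is the asymptotic minimax theorem of Dvoretzky et al.\ (1956), extended by Millar (1979). For two samples, the available theory mostly concerns a fixed pair. Pyke \& Shorack (1968) expressed the rank process through two one-sample processes and proved its weak convergence under a differentiability condition. Hsieh \& Turnbull (1996) studied the empirical ROC curve when the true curve has locally bounded slope. Recently, Beare \& Kaji (2026) proved that the ROC process converges in distribution in $L_1$ exactly when the true curve is absolutely continuous. Bounds which need no smoothness follow from the two one-sample Kolmogorov distances; see Campbell (1994), Hajek \& Kang (2022), and Lemma 3 of Beare \& Kaji (2026). For integrated losses these give the order of the error, but not its best constant. We know of no earlier minimax constant for the problem. The one-sample theorem does not transfer by the delta method, since the map from $(F,G)$ to the curve is not uniformly differentiable.

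This paper finds the constants. The upper bounds come from a geometric inequality which holds sample by sample. The lower bounds come from pairs whose supports interlace. Such pairs exist arbitrarily close to $F=G$, where they double the mean integrated squared error.

The article is organised as follows. Section 2 fixes the notation. Section 3 treats the unweighted process: first a finite-sample bound for convex losses, then matching lower bounds, and finally the order of the second term. Section 4 deals with the weighted bars and with the ROC curve. Section 5 lists what remains open. Appendix A contains three lemmas, and Appendix B the proofs of the propositions.

\head{2. Preliminaries: notation, contrast function and its empirical versions}

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from $F$ and $G$. Throughout, a {\it pair} $(F,G)$ means a pair of continuous cdf's. Put
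\[
N=m+n,\quad \lambda_N=m/N,\quad \mu_N=n/N,\quad \eta_N^2=mn/N,\quad H=\lambda_NF+\mu_NG .
\]
When $\lambda_N\to\lambda$ we write $\mu=1-\lambda$. The empirical cdf's are $F_m$, $G_n$ and $H_N$.

The functions $u=F\circ H^{-1}$ and $v=G\circ H^{-1}$ are the cdf's of $H(X_1)$ and $H(Y_1)$. They satisfy $\lambda_Nu(p)+\mu_Nv(p)=p$, so they are Lipschitz on $[0,1]$. We call $C=u-v$ the {\it contrast function}. Thus
\begin{equation}
u(p)=p+\mu_NC(p),\qquad v(p)=p-\lambda_NC(p). \tag{1}
\end{equation}
The contrast comparison curve is $\CCC=wC$, where $w(p)=\{p(1-p)\}^{-1/2}$. We write $\|\cdot\|_r$ for the norm of $L_r(0,1)$. Note that $\|C\|_2^2=\int(F-G)^2dH$.

The empirical contrast function is $\hC=(F_m-G_n)\circ H_N^{-1}$. The two processes of \'Cmiel \& Ledwina (2025) are $\widehat P_N=\eta_N\hC$ and ${\sf P}_N=w\widehat P_N$. A B-plot shows the bars
\[
{\sf P}_N(p_j),\qquad p_j=j/(D+1),\quad j=1,\dots,D .
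\]
Those authors take the largest $D\le N$ for which $D+1$ is a power of two. We allow any integer $D=D(N)$ with $1\le D\le N$.

Let $S_k$ be the number of $X$'s among the $k$ smallest observations. Then $\hC=S_k/m-(k-S_k)/n$ on $((k-1)/N,k/N]$. Let $\tC$ be the piecewise linear function taking these values at the points $k/N$, with $\tC(0)=0$. It rises by $1/m$ on $m$ cells and falls by $1/n$ on $n$ cells. Hence
\begin{equation}
|\hC-\tC|\le\eta_N^{-2},\qquad \eta_N^2\|\hC-\tC\|_2^2=\frac1{3N}. \tag{2}
\end{equation}
Our benchmark is obtained by integrating the variance in Proposition 2 of \'Cmiel \& Ledwina (2025):
\begin{equation}
\eta_N^2\,\E\|\hC-C\|_2^2=\frac{N+1}{6N}\qquad\text{if }F=G. \tag{3}
\end{equation}

Infima over $T$ run over all measurable estimators based on the two samples. Suprema without further specification run over all pairs.

\head{3. Accuracy of the unweighted process}

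\subhead{3.1. A bound for all pairs and all sample sizes}

The first result compares the error of the rank process with a mixture of two one-sample errors. It has no remainder term.

\stat{Proposition 1.} {\it Let $m,n\ge1$, and let $\ell:\mathbb R\to[0,\infty)$ be convex with $\ell(0)=0$. For every pair,
\begin{equation}
\E\int_0^1\ell(\tC-C)\,dp\le\mu_N\int\E\,\ell\Bigl(\frac{F_m-F}{\mu_N}\Bigr)dG+\lambda_N\int\E\,\ell\Bigl(\frac{G-G_n}{\lambda_N}\Bigr)dF. \tag{4}
\end{equation}
In particular,}
\begin{equation}
\eta_N^2\,\E\|\tC-C\|_2^2\le\frac13-\int(F-G)^2dH. \tag{5}
\end{equation}

Both sides of (5) vanish when one distribution lies entirely to the left of the other. At $F=G$ the bound is about twice the value (3). We show next that this factor cannot be removed.

\subhead{3.2. Matching lower bounds}

For $1\le r<\infty$ let $\gamma_r$ be the $r$th absolute moment of $N(0,1)$, and put
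\[
\Lambda_r(F,G)=\gamma_r\Bigl[\mu^{1-r/2}\int\{F(1-F)\}^{r/2}dG+\lambda^{1-r/2}\int\{G(1-G)\}^{r/2}dF\Bigr].
\]
The proof of Proposition 1 shows that $\Lambda_2$ is the right-hand side of (5). We give the set of pairs the topology of uniform convergence of both cdf's.

\stat{Proposition 2.} {\it Suppose that $\lambda_N\to\lambda\in(0,1)$ and $1\le r<\infty$. For every fixed nonempty open set $\mathcal U$ of pairs,}
\[
\lim_{N\to\infty}\inf_T\sup_{\mathcal U}\eta_N^r\E\|T-C\|_r^r=\lim_{N\to\infty}\sup_{\mathcal U}\eta_N^r\E\|\hC-C\|_r^r=\sup_{\mathcal U}\Lambda_r .
\]

So $\hC$ is asymptotically minimax both globally and in every neighbourhood. Since $\Lambda_2$ is continuous, the whole right-hand side of (5) is locally the best possible. If $\mathcal U$ contains a pair with $F=G$, then the limit for $r=2$ is $1/3$, however small $\mathcal U$ is.

The factor two has a simple informal explanation. Under $F=G$, the error at $p$ is approximately the average, with weights $\mu_N$ and $\lambda_N$, of the two independent errors in (4). On a stretch of the line carrying only $Y$'s, it is the first of them. On a stretch carrying only $X$'s, it is the second. If such stretches alternate, the two errors occur with frequencies $\mu_N$ and $\lambda_N$, and the gain from averaging is lost.

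\subhead{3.3. The second-order term}

The next result measures the room which is left for improving $\hC$.

\stat{Proposition 3.} {\it Suppose that $\lambda_*\le\lambda_N\le1-\lambda_*$ for some $\lambda_*\in(0,1/2]$. There are positive $\kappa_1,\kappa_2,N_0$, depending only on $\lambda_*$, such that for $N\ge N_0$}
\[
\frac13-\kappa_1N^{-1/3}\le\inf_T\sup\eta_N^2\E\|T-C\|_2^2\le\sup\eta_N^2\E\|\hC-C\|_2^2\le\frac13-\kappa_2N^{-1/3}.
\]

The exponent comes from two competing effects. If the supports alternate $J$ times, then $\|C\|_2^2$ is at least of order $J^{-2}$, and this is subtracted in (5). But each alternation restores some averaging on a range of $p$ of length about $N^{-1/2}$. The two losses balance when $J$ is of order $N^{1/6}$. A similar competition appears in the variational problem of M\"uller (1993).

\head{4. Accuracy of B-plots and of the empirical ROC curve}

\subhead{4.1. Fine and coarse grids}

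The bar ${\sf P}_N(p_j)$ estimates $\eta_N\CCC(p_j)$. We compare its worst-case average error with the smallest attainable one:
\begin{align*}
\mathcal B_N&=\sup\frac1D\sum_{j=1}^D\E\{{\sf P}_N(p_j)-\eta_N\CCC(p_j)\}^2,\\
\mathcal M_N&=\inf_T\sup\frac1D\sum_{j=1}^D\E\{T_j-\eta_N\CCC(p_j)\}^2 .
\end{align*}
Under $F=G$, the average in the first line tends to 1.

Two constants will appear. For $p\in(0,1)$ let $(u_*(p),v_*(p))$ be the solution in $(0,1)^2$ of
\begin{equation}
\lambda u+\mu v=p,\qquad\frac{u(1-v)}{v(1-u)}=\frac{\lambda p+\mu(1-p)}{\mu p+\lambda(1-p)}. \tag{6}
\end{equation}
We show in Appendix B that the solution is unique and that $u_*,v_*$ are continuous cdf's. Put
\[
K_{\rm f}(\lambda)=\int_0^1\frac{u_*(1-u_*)\,dv_*+v_*(1-v_*)\,du_*}{p(1-p)} .
\]
Next, with $\nu=\max(\lambda,\mu)$ and $\bar p=\min(p,1-p,\nu/2)$, put
\[
V(p)=\frac{\bar p\,(1-\bar p/\nu)}{\lambda\mu\,p(1-p)},
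\]
\[
K_{\rm c}(\lambda)=\int_0^1V(p)\,dp=\frac1{\lambda\mu}\Bigl\{1+\frac{2(1-\nu)}{\nu}\log\Bigl(1-\frac\nu2\Bigr)+\frac\nu2\log\frac{2-\nu}{\nu}\Bigr\}.
\]

\stat{Proposition 4.} {\it Suppose that $\lambda_N\to\lambda\in(0,1)$ and $1\le D\le N$.

{\rm(a)} If $D/\sqrt N\to\infty$, then $\mathcal M_N$ and $\mathcal B_N$ both tend to $K_{\rm f}(\lambda)$.

{\rm(b)} If $D/\sqrt N\to0$, then $\mathcal M_N$ and $\mathcal B_N$ both equal $D^{-1}\sum_jV(p_j)+o(1)$. If also $D\to\infty$, both tend to $K_{\rm c}(\lambda)$.

{\rm(c)} $K_{\rm f}(1/2)=2$ and $K_{\rm c}(1/2)=4+9\log3-16\log2$. As $\lambda\to0$,}
\[
K_{\rm f}(\lambda)=\tfrac12\log(1/\lambda)+O(1),\qquad K_{\rm c}(\lambda)\sim1/\lambda .
\]

\noindent{\bf Table 1.} {\it Limiting minimax average squared error of the bars, rounded. For $\lambda\ne1/2$, $K_{\rm f}$ was evaluated by quadrature.}
\begin{center}
\begin{tabular}{lcccc}
$\lambda$ & $1/2$ & $1/3$ & $1/5$ & $1/10$\\ \hline
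Fine grid, $K_{\rm f}$ & 2.00 & 2.04 & 2.16 & 2.38\\
Coarse grid, $K_{\rm c}$ & 2.80 & 3.72 & 5.67 & 10.64
\end{tabular}
\end{center}

The proof of (b) works bar by bar. Thus $V(p)$ is the limiting minimax error of the bar at a fixed grid point $p$. For $\lambda=1/2$ it equals 2 at the median and $8/3$ at the quartiles, and it approaches 4 in the tails.

Adding bars does not make a given bar more accurate. The difference between (a) and (b) is that one pair can be nearly least favourable for all bars of a coarse grid at once, which is impossible on a fine grid. The resolution recommended by \'Cmiel \& Ledwina (2025) falls under (a).

\subhead{4.2. Comparison with the ROC scale}

Let $R=G\circ F^{-1}$, which is the ROC curve up to reflection, and let $R_N=G_n\circ F_m^{-1}$. Write ${\rm Per}(a,b)$ for the perimeter of the ellipse with semi-axes $a$ and $b$.

\stat{Proposition 5.} {\it Suppose that $\lambda_N\to\lambda\in(0,1)$. Then
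\[
\inf_T\sup\E\|T-R\|_1\sim\sup\E\|R_N-R\|_1\sim\frac{{\rm Per}(m^{-1/2},n^{-1/2})}{\sqrt{32\pi}},
\]
while $\inf_T\sup\E\|T-R\|_2^2$ is of exact order $N^{-1/2}$.}
\medskip

The area between the empirical and the true curve is the same on both scales. The advantage of the pooled scale appears under squared loss, where the minimax risk is of order $N^{-1}$ for $C$ and $N^{-1/2}$ for $R$. Hence no other estimator of the ROC curve can close this gap in the worst case.

\head{5. Discussion}

Under the losses and grids considered here, the worst-case risk of the estimators of \'Cmiel \& Ledwina (2025) cannot be improved to first order. Their null variance, however, is not a uniform measure of accuracy, even close to $F=G$. This does not affect the level of their global test or of their local acceptance regions, which are calibrated under $F=G$. It matters when the heights of the bars are read as estimates.

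The least favourable pairs have rapidly varying likelihood ratios. Under a uniform smoothness restriction on this ratio, the constants may be smaller. We have not determined the minimax risk when $D$ is of exact order $\sqrt N$, nor the coefficient of $N^{-1/3}$ in Proposition 3. Finally, only Proposition 1 covers sample fractions tending to 0 or 1. In Proposition 4(c), the limit in $\lambda$ is taken after the limit in $N$.

\head{Appendix A: Rank paths and staircase alternatives}

It is convenient to work with counts. For $s\in[0,N]$ put
\[
x(s)=mu(s/N),\qquad y(s)=nv(s/N),
\]
\[
\hat x(s)=\#\{i:NH(X_i)\le s\},\qquad\hat y(s)=\#\{i:NH(Y_i)\le s\}.
\]
The functions $x,y$ are nondecreasing and $x(s)+y(s)=s$. The processes $A=\hat x-x$ and $B=\hat y-y$ are independent, with centred binomial values. We discard the null event on which the numbers $H(X_i),H(Y_j)$ are not all distinct and in $(0,1)$.

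Let $S(s)$ interpolate $S_0=0,S_1,\dots,S_N$ linearly. The {\it rank path} $s\mapsto(S(s),s-S(s))$ is nondecreasing in both coordinates, and it passes through every point $(\hat x(t),\hat y(t))$. Put $e=S-x$. This function is 1-Lipschitz, and
\begin{equation}
\tC(p)-C(p)=e(Np)/\eta_N^2,\qquad S\bigl(t+A(t)+B(t)\bigr)=x(t)+A(t). \tag{A1}
\end{equation}

Part (i) below is in the spirit of the identity of Pyke \& Shorack (1968). For the absolute loss, part (ii) amounts to changing one sample at a time, as in Lemma 3 of Beare \& Kaji (2026). Shifting the true curve extends this to all convex losses.

\stat{Lemma 1.} {\it {\rm(i)} For every $s$, $e(s)$ lies between $A(s)$ and $-B(s)$.

{\rm(ii)} For $\ell$ as in Proposition 1, $\int_0^N\ell(e)\,ds\le\int\ell(A)\,dy+\int\ell(-B)\,d\hat x$.

{\rm(iii)} Let $\rho:\mathbb R\to[0,\infty)$ be $\kappa$-Lipschitz, and let $W=1+\sup|A|+\sup|B|$. Then}
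\[
\int_0^N\rho e^2ds\le\int\rho A^2dy+\int\rho B^2d\hat x+\kappa NW^3 .
\]

\noindent{\bf Proof.} Since $S$ is nondecreasing and 1-Lipschitz, $S(s)-S(s+A+B)$ lies between 0 and $-(A+B)$. Together with (A1), this gives (i).

Let $t_i$ be the $i$th jump point of $\hat x$, and let $\tau(z)=\min\{t:y(t)=z\}$. For $c\ge0$ define three subsets of the $(\xi,\zeta)$-plane:
\begin{align*}
Q_c&=\{0\le s\le N,\ \ x(s)+c<\xi<S(s)\},&&\text{where }s=\xi+\zeta,\\
Q_c'&=\{0<\zeta+c<n,\ \ x(\tau)+c<\xi\le\hat x(\tau)\},&&\text{where }\tau=\tau(\zeta+c),\\
Q_c''&=\{0<\xi<m,\ \ \hat y(t_i)<\zeta\le y(t_i)-c\},&&\text{where }i=\lceil\xi\rceil .
\end{align*}
Their areas are $\int(e-c)_+ds$, $\int(A-c)_+dy$ and $\int(-B-c)_+d\hat x$, respectively. We claim that
\begin{equation}
Q_c\subset Q_c'\cup Q_c''. \tag{A2}
\end{equation}
Take $(\xi,\zeta)\in Q_c$. Then $0<\xi<m$ and $0\le s-S(s)<\zeta<y(s)-c$. Hence $0<\zeta+c<n$ and $\tau<s$, so that $x(\tau)+c<\xi$. If $\xi\le\hat x(\tau)$, the point belongs to $Q_c'$. Otherwise $\hat x(\tau)<i$, so $\tau<t_i$ and $\zeta+c=y(\tau)\le y(t_i)$. The $i$th horizontal step of the rank path starts at $(i-1,\hat y(t_i))$, and $S(s)>i-1$. Therefore $\zeta>s-S(s)\ge\hat y(t_i)$, and the point belongs to $Q_c''$.

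Writing $|\cdot|$ for area, we obtain from (A2)
\begin{equation}
\int(e-c)_+ds\le\int(A-c)_+dy+\int(-B-c)_+d\hat x-|Q_c'\setminus Q_c|. \tag{A3}
\end{equation}
This proves (ii) for $\ell(z)=(z-c)_+$. Changing the sign of all observations reverses time and changes the signs of $e$, $A$ and $B$. Values at jumps do not matter, since $y$ is continuous and $\hat x,\hat y$ have no common jumps. So (ii) also holds for $\ell(z)=(-z-c)_+$. Every admissible $\ell$ is a mixture of these functions with respect to nonnegative measures on $c\ge0$, and (ii) follows.

For (iii), integrate $\rho(\xi+\zeta)$ over the sets in (A2). We have $|\xi+\zeta-\tau|\le W$ on $Q_c'$ and $|\xi+\zeta-t_i|\le W$ on $Q_c''$. Use the reflection again, and the formula
\begin{equation}
z^2=2\int_0^\infty\{(z-c)_++(-z-c)_+\}\,dc. \tag{A4}
\end{equation}
The result is $\int\rho e^2ds\le\int(\rho+\kappa W)A^2dy+\int(\rho+\kappa W)B^2d\hat x$, which implies (iii). \hfill$\Box$
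\medskip

Put $\psi_N(p)=\eta_N^2\E\{\tC(p)-C(p)\}^2$. By Lemma 1(i) and the concavity of $z(1-z)$,
\begin{equation}
\psi_N(p)\le\frac{mu(1-u)+nv(1-v)}{\eta_N^2}\le\frac{p(1-p)}{\lambda_N\mu_N}. \tag{A5}
\end{equation}
Asymptotically, the sum of the two variances can be replaced by the larger one.

\stat{Lemma 2.} {\it If $\lambda_N\to\lambda\in(0,1)$ then, uniformly over all pairs and over $p$ in a compact subset of $(0,1)$,}
\[
\psi_N(p)\le\max\{u(1-u)/\mu_N,\ v(1-v)/\lambda_N\}+o(1).
\]

\noindent{\bf Proof.} Take any sequence of pairs and of points $p$ in the compact set, and put $s=Np$. The functions $g_N(z)=N^{-1/2}\{x(s)-x(s-\sqrt Nz)\}$ are nondecreasing, 1-Lipschitz and vanish at 0. Passing to a subsequence, we may assume that $g_N\to g$ locally uniformly and that $(u(p),v(p))\to(a,b)$.

Put $t=s-A(s)-B(s)$. Then $t-s=O_P(\sqrt N)$, and $t\in[0,N]$ with probability tending to one. The processes $A/\sqrt m$ and $B/\sqrt n$ are uniform empirical processes composed with the uniformly Lipschitz functions $u$ and $v$. By asymptotic equicontinuity, $A(t)-A(s)$ and $B(t)-B(s)$ are $o_P(\sqrt N)$. Now (A1) gives $S(s)=x(t)+A(s)+o_P(\sqrt N)$. Consequently $e(s)/\sqrt N$ converges in law to $Z_1-g(Z)$. Here $Z=Z_1+Z_2$, and $Z_1,Z_2$ are independent centred normal variables with variances $\sigma_1^2=\lambda a(1-a)$ and $\sigma_2^2=\mu b(1-b)$. Second moments also converge, because Lemma 1(i) bounds the fourth moments.

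If both variances vanish, the limit is zero. Otherwise put $\theta=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. Then $Z_1-\theta Z$ is independent of $Z$. Since $g(z)$ lies between 0 and $z$, we have $|\theta z-g(z)|\le\max(\theta,1-\theta)|z|$. Hence
\[
\E\{Z_1-g(Z)\}^2\le\frac{\sigma_1^2\sigma_2^2+\max(\sigma_1^4,\sigma_2^4)}{\sigma_1^2+\sigma_2^2}=\max(\sigma_1^2,\sigma_2^2).
\]
Division by $\eta_N^2/N\to\lambda\mu$ completes the proof. \hfill$\Box$
\medskip

We turn to the alternatives used in the lower bounds. Take disjoint bounded open intervals $I_1'<I_1''<\dots<I_J'<I_J''$ and numbers $0=a_0\le\dots\le a_J=1$ and $0=b_0\le\dots\le b_J=1$. Let $F$ spread the mass $a_i-a_{i-1}$ uniformly over $I_i'$, and let $G$ spread $b_i-b_{i-1}$ uniformly over $I_i''$. We call this pair a {\it staircase}. Staircases are dense in the set of pairs: cut a long interval into cells of small $F$- and $G$-mass, and use the two halves of each cell. By (1),
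\begin{equation}
\begin{aligned}
C(p)&=(a_i-p)/\mu_N&&\text{on }\mathcal V_i=[\lambda_Na_i+\mu_Nb_{i-1},\ \lambda_Na_i+\mu_Nb_i],&&1\le i\le J,\\
C(p)&=(p-b_i)/\lambda_N&&\text{on }\mathcal H_i=[\lambda_Na_i+\mu_Nb_i,\ \lambda_Na_{i+1}+\mu_Nb_i],&&0\le i<J.
\end{aligned} \tag{A6}
\end{equation}
These {\it pieces} cover $[0,1]$ and do not overlap.

As in the one-sample problem (Phadia, 1973), we use Dirichlet priors. Given $M>0$, replace $(a_i)$ and $(b_i)$ by independent random vectors $(\alpha_i)$ and $(\beta_i)$. Their increments have Dirichlet laws with parameters $M(a_i-a_{i-1})$ and $M(b_i-b_{i-1})$, and zero increments remain zero. Then $\alpha_i$ has mean $a_i$ and variance $a_i(1-a_i)/(M+1)$. If $k_i$ is the number of $X$'s in $I_1'\cup\dots\cup I_i'$, the posterior law of $\alpha_i$ is
\begin{equation}
{\rm Beta}\bigl(Ma_i+k_i,\ M(1-a_i)+m-k_i\bigr). \tag{A7}
\end{equation}
Whenever this prior is used, probabilities and expectations refer to the joint law of parameters and data.

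\stat{Lemma 3.} {\it Let $\lambda_N\to\lambda\in(0,1)$, $M\to\infty$ and $M/N\to0$. Let the staircase and the index $i$ depend on $N$ in such a way that $a_i\to a$. For $r\ge1$, any estimators $T_N$, and any events $\Omega_N$ with probability tending to one,
\[
\liminf_{N\to\infty}\E\bigl[m^{r/2}|T_N-\alpha_i|^r\,{\bf 1}(\Omega_N)\bigr]\ge\gamma_r\{a(1-a)\}^{r/2}.
\]
The analogous statement holds for $\beta_i$, with $n$ in place of $m$.}
\medskip

\noindent{\bf Proof.} We may assume that $0<a<1$. The parameters in (A7) have sum $M+m\sim m$, and the posterior mean tends to $a$ in probability. Centre $\alpha_i$ at this mean and multiply it by $\{m/(a(1-a))\}^{1/2}$. By the normal limit of the beta law, the resulting posterior cdf converges to that of $Z\sim N(0,1)$, uniformly and in probability. The law of $Z$ gives mass at most $P(|Z|\le z)$ to any interval of length $2z$. Hence, for every $z>0$,
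\[
\liminf P\bigl(\sqrt m\,|T_N-\alpha_i|>z\sqrt{a(1-a)},\ \Omega_N\bigr)\ge P(|Z|>z).
\]
Integrate against $rz^{r-1}dz$ and apply Fatou's lemma. \hfill$\Box$
\medskip

We shall apply Lemma 3 through the following consequence of (A6). If $p$ lies in the random piece $\mathcal V_i$, then for any estimator $T$ of $C$
\begin{equation}
\eta_N|T(p)-C(p)|=(m/\mu_N)^{1/2}\,|p+\mu_NT(p)-\alpha_i|. \tag{A8}
\end{equation}
On $\mathcal H_i$ the right-hand side is $(n/\lambda_N)^{1/2}|p-\lambda_NT(p)-\beta_i|$.

\head{Appendix B: Proofs}

\noindent{\bf Proof of Proposition 1.} Apply Lemma 1(ii) to $\ell(\cdot/\eta_N^2)$, divide by $N$ and take expectations. Since $B$ is independent of $\hat x$, the measure $d\hat x$ may be replaced by its mean $dx$. As $\eta_N^2=m\mu_N=n\lambda_N$, this is (4).

For $\ell(z)=\eta_N^2z^2$, the right-hand side of (4) is $\int\{u(1-u)\,dv+v(1-v)\,du\}$. Drop the index from $\lambda_N$ and $\mu_N$, and put
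\[
q=p(1-p),\qquad q'=1-2p,\qquad\delta=\mu-\lambda,\qquad\Theta=\delta qC-\lambda\mu q'C^2+\tfrac13\lambda\mu\delta C^3 .
\]
Substituting (1), we get
\begin{align}
u(1-u)\,dv+v(1-v)\,du&=\{2q+\delta q'C-(\lambda^2+\mu^2)C^2\}\,dp\notag\\
&\quad+\{\delta q-2\lambda\mu q'C+\lambda\mu\delta C^2\}\,dC\notag\\
&=(2q-C^2)\,dp+d\Theta. \tag{B1}
\end{align}
Since $\Theta(0)=\Theta(1)=0$, the integral equals $1/3-\|C\|_2^2$. \hfill$\Box$

\stat{Proof of Proposition 2.} If $Z$ has the binomial law with parameters $m$ and $a$, then $m^{-r/2}\E|Z-ma|^r\to\gamma_r\{a(1-a)\}^{r/2}$ uniformly in $a\in[0,1]$. Indeed, along convergent sequences of $a$ the normal limit, possibly degenerate, holds, and all moments are bounded. By (4), $\eta_N^r\E\|\tC-C\|_r^r\le\Lambda_r(F,G)+o(1)$ uniformly over all pairs. By (2), the same is true for $\hC$.

For the lower bound, fix a staircase $(F,G)\in\mathcal U$ and use the prior with $M=\sqrt N$. Let $p$ be an interior point of the limiting piece $\mathcal V_i$, defined with $\lambda$, $(a_i)$ and $(b_i)$. With probability tending to one, the random pair lies in $\mathcal U$ and its piece $\mathcal V_i$ contains $p$. By (A8) and Lemma 3, any sequence of estimators satisfies
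\[
\liminf\E\bigl[\eta_N^r|T(p)-C(p)|^r\,{\bf 1}(\text{the pair lies in }\mathcal U)\bigr]\ge\gamma_r\{a_i(1-a_i)/\mu\}^{r/2}.
\]
On $\mathcal H_i$ the bound is $\gamma_r\{b_i(1-b_i)/\lambda\}^{r/2}$. The limiting pieces have lengths $\mu(b_i-b_{i-1})$ and $\lambda(a_{i+1}-a_i)$. Integrating over $p$ and using Fatou's lemma, we see that the lower limit of the minimax risk over $\mathcal U$ is at least $\Lambda_r(F,G)$.

Finally, $\Lambda_r$ is continuous. When pairs converge uniformly, the integrands converge uniformly to bounded continuous functions and the measures converge weakly. As staircases are dense, the result follows. \hfill$\Box$

\stat{Proof of Proposition 3.} Put $J=\lceil N^{1/6}\rceil$. In this proof $N$ is large, and $\kappa$ denotes positive constants which may change from line to line. All constants depend only on $\lambda_*$.

{\it Lower bound.} Take the staircase with $a_i=b_i=i/J$ and the prior with $M=\sqrt N$. Given the data, draw $(\alpha,\beta)$ and $(\alpha',\beta')$ independently from the posterior, and let $C,C'$ be their contrast functions. Every estimator has Bayes risk at least $\frac12\E\|C-C'\|_2^2$. The pair $(\alpha,\alpha')$ is independent of $(\beta,\beta')$. From (A7),
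\[
\tfrac12\E(\alpha_i-\alpha_i')^2=\frac{a_i(1-a_i)M}{(M+1)(M+m)}=\frac{a_i(1-a_i)}m\,\{1+O(N^{-1/2})\}.
\]
Each draw has the same joint law with the data as the true parameter. Hence $\E|\alpha_i-\alpha_i'|^3\le8\,\E|\alpha_i-k_i/m|^3=O(N^{-3/2})$, and likewise for $\beta_i$.

On $\mathcal V_i\cap\mathcal V_i'$ we have $|C-C'|=|\alpha_i-\alpha_i'|/\mu_N$. This intersection has length at least
\[
\mu_N(\beta_i-\beta_{i-1})-2|\alpha_i-\alpha_i'|-|\beta_{i-1}-\beta_{i-1}'|-|\beta_i-\beta_i'| .
\]
By independence and H\"older's inequality, its contribution to $\frac12\eta_N^2\E\|C-C'\|_2^2$ is at least $a_i(1-a_i)/J-O(N^{-1/2})$. The same holds for $\mathcal H_i\cap\mathcal H_i'$. Summation gives
\[
\tfrac12\eta_N^2\E\|C-C'\|_2^2\ge\tfrac13(1-J^{-2})-O(JN^{-1/2})=\tfrac13-O(N^{-1/3}).
\]

{\it Upper bound.} By (2) and (5), the normalised risks of $\hC$ and $\tC$ differ by $O(N^{-1/2})$. So it suffices to treat $\tC$. Keeping the last term of (A3) in the proof of (5), and using (A4), we obtain
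\begin{equation}
\frac13-\eta_N^2\E\|\tC-C\|_2^2\ge\|C\|_2^2+\frac2{mn}\int_0^\infty\E|Q_c'\setminus Q_c|\,dc. \tag{B2}
\end{equation}
The function $C$ is $(1/\lambda_*)$-Lipschitz. If $\sup|C|>1/8$, then $\|C\|_2^2\ge\kappa$ and we are done. Otherwise $u$ and $v$ lie in $[1/8,7/8]$ for $p\in[1/4,3/4]$.

Put $L=\sqrt N$ and $h=\lambda_*L/4$. Split $[N/4,3N/4]$ into $J$ equal blocks. We shall show that every block contributes at least $\kappa N^{-1/2}$ to the right-hand side of (B2), which will finish the proof. Call a block {\it turning} if it contains an interval $[t-L,t+L]$ with
\[
x(t)-x(t-L)\ge2h,\qquad y(t+L)-y(t)\ge2h .
\]

Consider first a block which is not turning. Cut it into consecutive windows of length $L$, and drop the remainder. Recall that $\eta_N^2C(s/N)=x(s)-\lambda_Ns=\mu_Ns-y(s)$ and $\eta_N^2\le N/4$. If $x$ grows by less than $2h$ over a window, then $C$ falls by at least $2\lambda_*L/N$. If $y$ grows by less than $2h$, then $C$ rises by at least this amount, and $x$ grows by more than $L-2h\ge2h$.

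Take the first window, if any, over which $x$ grows by at least $2h$. Over all earlier windows $C$ falls. Since the block is not turning, induction shows that $C$ rises over all later ones. So there is a run of $k\ge N/(6JL)$ windows over which $C$ moves in one direction, by at least $2\lambda_*L/N$ each time. At most $k/2+1$ of their left endpoints satisfy $|C|\le k\lambda_*L/(2N)$. Within a window $C$ varies by at most $L/(\lambda_*N)$, and $k\to\infty$. Therefore $|C|\ge\kappa/J$ on a set of $p$'s of measure at least $\kappa/J$. The block contributes at least $\kappa J^{-3}$, which is of order $N^{-1/2}$, to $\|C\|_2^2$.

Now consider a turning block, fix its point $t$, and introduce the event
\begin{equation}
A(t)\ge3L,\qquad B(t-L)\ge2L,\qquad\hat x(t)-\hat x(t-L)\ge h. \tag{B3}
\end{equation}
The first two conditions are independent and involve binomial variances of at least $\kappa N$. By the Berry--Esseen theorem, each has probability at least $\kappa$. By Chebyshev's inequality, the third fails with probability at most $2/h$. So (B3) has probability at least $\kappa$.

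On this event, for $0\le c\le L$, take any point of the square
\[
\hat x(t)-h<\xi<\hat x(t),\qquad y(t)<\zeta+c<y(t)+h .
\]
Then $\tau=\tau(\zeta+c)$ lies in $(t,t+L]$, and $x(\tau)+c\le x(t)+2L<\xi<\hat x(\tau)$. So the point belongs to $Q_c'$. On the other hand, $\hat x(t-L)<\xi$ and $\hat y(t-L)\ge y(t)+L>\zeta$. Thus the rank path has a point strictly above and to the left of $(\xi,\zeta)$. Being monotone, it has no point strictly below and to the right, so $(\xi,\zeta)\notin Q_c$. Squares from different blocks have disjoint ranges of $\zeta$. Hence the block contributes at least $\kappa Lh^2/(mn)$, again of order $N^{-1/2}$, to the last term of (B2). \hfill$\Box$

\stat{Proof of Proposition 4.} {\it Step 1: a variational problem.} For $H_\lambda=\lambda F+\mu G$ put
\[
\Lambda^w(F,G;\lambda)=\int\frac{F(1-F)\,dG+G(1-G)\,dF}{H_\lambda(1-H_\lambda)} .
\]
We show that its maximum over all pairs is $K_{\rm f}(\lambda)$. In this step $u,v,C$ are defined with $\lambda$ in place of $\lambda_N$. Since $C=O(q)$, we have $\Theta/q\to0$ at both ends of $(0,1)$. By (B1) and integration by parts,
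\[
\Lambda^w=\int_0^1\Psi(p,C(p))\,dp,\qquad\Psi=2-C^2/q+q'\Theta/q^2 .
\]
Put $\omega=(1+\delta q')/2=\lambda p+\mu(1-p)$. The identities $u+v-2uv=2q+\delta q'C+2\lambda\mu C^2$ and $1-\delta^2q'^2=4(q+\lambda\mu q'^2)$ give
\[
q^2\frac{\partial\Psi}{\partial C}=\delta qq'-2(q+\lambda\mu q'^2)C+\lambda\mu\delta q'C^2=\omega v(1-u)-(1-\omega)u(1-v).
\]
Fix $p$, and let $C$ run over the interval on which $(u,v)\in[0,1]^2$. The last expression is strictly decreasing, positive at the left end and negative at the right end. So (6) has a unique solution, and this solution maximises $\Psi(p,\cdot)$.

It remains to check that $u_*$ and $v_*$ are cdf's. They are smooth by the implicit function theorem, and the first equation in (6) gives the limits 0 and 1 at the ends. By symmetry assume $\delta\ge0$. Put $a=u_*(1-u_*)$, $b=v_*(1-v_*)$ and $d=\delta/\{\omega(1-\omega)\}$. Differentiating (6), with the second equation in logarithmic form, gives
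\[
(\lambda a+\mu b)\,u_*'=a(1-\mu bd),\qquad(\lambda a+\mu b)\,v_*'=b(1+\lambda ad).
\]
By (6), $v_*\le p$ for $p\le1/2$ and $v_*\ge p$ for $p\ge1/2$. Hence $b\le q\le\omega(1-\omega)$, so $\mu bd<1$. Both derivatives are therefore positive.

{\it Step 2: reductions.} By (2), replacing $\hC$ by $\tC$ changes the bars by amounts whose average square is at most $(D\eta_N^2)^{-1}\sum_jw^2(p_j)=O(N^{-1}\log N)$. By (A5), $w^2\psi_N$ is bounded. Hence
\[
\mathcal M_N\le\mathcal B_N=\sup D^{-1}\sum_jw^2(p_j)\psi_N(p_j)+o(1).
\]
For $k>4$ let $\rho_k=\min(w^2,k)$ on $(0,1)$ and $\rho_k=k$ elsewhere. This function is Lipschitz, and it differs from $w^2$ on a fraction at most $8/k$ of the grid. So replacing $w^2$ by $\rho_k$ changes the last average by $O(1/k)$. In lower bounds the replacement can only decrease the loss. We always let $k\to\infty$ last.

{\it Step 3: fine grids.} The function $\sqrt{\psi_N}$ is bounded and $(N/\eta_N)$-Lipschitz. So the grid average of $\rho_k\psi_N$ differs from its integral by $O(\sqrt N/D)=o(1)$. By the inequality of Dvoretzky et al.\ (1956), $\sup|A|/\sqrt m$ and $\sup|B|/\sqrt n$ have uniformly sub-Gaussian tails, so $\E W^3=O(N^{3/2})$. Apply Lemma 1(iii) with $\rho(s)=\rho_k(s/N)$, take expectations and divide by $mn$. Uniformly over all pairs,
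\[
\int_0^1\rho_k\psi_N\,dp\le\Lambda^w(F,G;\lambda_N)+O(N^{-1/2}).
\]
The ratios $H_{\lambda_N}/H_\lambda$ and $(1-H_{\lambda_N})/(1-H_\lambda)$ tend to 1 uniformly. By Step 1, $\limsup\mathcal B_N\le K_{\rm f}(\lambda)$.

Conversely, fix a staircase $(F,G)$ and argue as in the proof of Proposition 2, with $r=2$. Lemma 3 applies along every sequence of points in a compact subset of the interior of a limiting piece. So its bound holds uniformly over the grid points in such a set. Passing from Riemann sums to integrals, we obtain
\[
\liminf\mathcal M_N\ge\int\rho_k(H_\lambda)\{F(1-F)\,dG+G(1-G)\,dF\}.
\]
The right-hand side is continuous in the pair. Let the staircase tend to $(u_*,v_*)$, and then let $k\to\infty$. This proves (a).

{\it Step 4: coarse grids.} Suppose that $\lambda u+\mu v=p$, and put $z=\lambda\min(u,1-u)$. Then $z\le\bar p\le\nu/2$, and
\[
\lambda u(1-u)=z(1-z/\lambda)\le z(1-z/\nu)\le\bar p\,(1-\bar p/\nu).
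\]
The same bound holds for $\mu v(1-v)$. Apply this with $\lambda_N$ in Lemma 2. It gives $w^2\psi_N\le V+o(1)$, uniformly on compact subsets of $(0,1)$. By Step 2, $\mathcal B_N\le D^{-1}\sum_jV(p_j)+o(1)$.

For the lower bound we may assume $\lambda\ge1/2$, by interchanging the samples. Let $u_0$ be piecewise linear through the points
\begin{equation}
(0,0),\qquad(\lambda_N/2,\,1/2),\qquad(1-\lambda_N/2,\,1/2),\qquad(1,1), \tag{B4}
\end{equation}
and let $v_0=(p-\lambda_Nu_0)/\mu_N$. Both are cdf's, and $u_0(1-u_0)/\mu_N\to p(1-p)V(p)$ uniformly. Fix $\varepsilon\in(0,1)$, and put $u_\varepsilon=(1-\varepsilon)u_0+\varepsilon p$ and $v_\varepsilon=(1-\varepsilon)v_0+\varepsilon p$. Take the staircase with $J=D+1$ and
\[
a_j=u_\varepsilon(p_j),\qquad b_j=v_\varepsilon\Bigl(\frac{j+1/2}{D+1}\Bigr),\qquad j=1,\dots,D .
\]
The point $p_j=\lambda_Na_j+\mu_Nv_\varepsilon(p_j)$ lies in $\mathcal V_j$, at a distance of at least $\mu_N\varepsilon/(2D+2)$ from both ends.

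Use the prior with $M=D\sqrt N$, so that $M/N\to0$ and $D^2/M\to0$. By Chebyshev's inequality, the random piece $\mathcal V_j$ misses $p_j$ with probability $O(D^2/M)$, uniformly in $j$. Lemma 3 applies along every sequence of indices for which $a_j$ converges. Together with (A8), it gives
\[
\inf_T\eta_N^2\E\{T(p_j)-C(p_j)\}^2\ge a_j(1-a_j)/\mu-o(1)\qquad\text{uniformly in }j .
\]
Multiply by $\rho_k(p_j)$ and average. Since $V$ is bounded, we obtain
\[
\mathcal M_N\ge D^{-1}\sum_jV(p_j)-O(k\varepsilon)-O(1/k)-o(1).
\]
Letting $N\to\infty$, then $\varepsilon\to0$, and then $k\to\infty$ proves the first claim of (b). The second follows by convergence of Riemann sums.

{\it Step 5: the constants.} For $\lambda=1/2$, (6) gives $u_*=v_*=p$, so $K_{\rm f}=2$. The statements on $K_{\rm c}$ follow from its formula. By concavity, $q\ge\lambda u(1-u)+\mu v(1-v)$. Hence $v(1-v)/q\le1/\mu$ and $u(1-u)/q\le1/\{\lambda+4\mu v(1-v)\}$. Integration gives the upper bound in
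\[
\frac1{2\mu}\log\frac{2-\lambda}\lambda\le K_{\rm f}(\lambda)\le\frac1\mu+\frac1{2\sqrt\mu}\log\frac{(1+\sqrt\mu)^2}\lambda .
\]
The lower bound is the value of $\Lambda^w$ at the pair $(u_0,v_0)$ defined by (B4) with $\lambda_N=\lambda$. Both bounds are $\frac12\log(1/\lambda)+O(1)$ as $\lambda\to0$. \hfill$\Box$

\stat{Proof of Proposition 5.} Truncating $T$ to $[0,1]$ and rearranging it increasingly does not increase its $L_1$ distance from any nondecreasing function with values in $[0,1]$; see Chernozhukov et al.\ (2009). So we may assume that the completed graph of $T$ is a monotone curve from $(0,0)$ to $(1,1)$. The map $(a,b)\mapsto(\lambda_Na+\mu_Nb,\,a-b)$ preserves area. It turns this curve into the graph of an estimator $T^\circ$, and the completed graph of $R$ into the graph of $C$. Thus $\|T-R\|_1=\|T^\circ-C\|_1$, and $T^\circ=\tC$ when $T=R_N$. By Proposition 2 and (2), both $L_1$ risks in the statement are asymptotic to $\eta_N^{-1}\sup\Lambda_1$.

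Put $\varphi(a)=\sqrt{a(1-a)}$. By Fubini's theorem,
\[
\Lambda_1/\gamma_1=\iint_{\{0<b<R(a)\}}\bigl\{\sqrt\lambda\,\varphi'(b)-\sqrt\mu\,\varphi'(a)\bigr\}\,da\,db .
\]
The derivative $\varphi'$ decreases from $+\infty$ to $-\infty$. So the set on which the integrand is positive is itself the region under a continuous cdf, and this choice of $R$ is optimal. The integrand has integral zero over the unit square, so the maximum is half the integral of its absolute value. Substituting $a=(1-\cos\theta)/2$ and $b=(1-\cos\vartheta)/2$, we find that the maximum equals
\begin{align*}
&\frac18\int_0^\pi\!\!\int_0^\pi\bigl|\sqrt\lambda\sin\theta\cos\vartheta-\sqrt\mu\cos\theta\sin\vartheta\bigr|\,d\vartheta\,d\theta\\
&\qquad=\frac14\int_0^\pi\sqrt{\lambda\sin^2\theta+\mu\cos^2\theta}\,d\theta=\frac18{\rm Per}(\sqrt\mu,\sqrt\lambda).
\end{align*}
The first claim follows, since $\gamma_1=\sqrt{2/\pi}$, $\sqrt{\mu_N}/\eta_N=m^{-1/2}$ and $\sqrt{\lambda_N}/\eta_N=n^{-1/2}$.

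For squared loss, the upper bound follows from $\|R_N-R\|_2^2\le\|R_N-R\|_1$. For the lower bound, take the staircase with $J=2$, $a_1=1/2$, $b_1=1$, and the prior with $M=\sqrt N$. Then $R(a)={\bf 1}(a>\alpha_1)$. The Lebesgue measure of $\{T\le1/2\}$ differs from $\alpha_1$ by at most $4\|T-R\|_2^2$. Lemma 3 with $r=1$ completes the proof. \hfill$\Box$

\head{References}

\begin{description}\setlength{\itemsep}{0pt}
\item Beare, B.K. \& Kaji, T. (2026). Convergence in distribution of the P-P process in $L^1[0,1]$. {\it arXiv}:2601.18390.

\item Campbell, G. (1994). Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. {\it Statistics in Medicine} {\bf 13}, 499--508.

\item Chernozhukov, V., Fern\'andez-Val, I. \& Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. {\it Biometrika} {\bf 96}, 559--575.

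\item \'Cmiel, B. \& Ledwina, T. (2025). Diagnostic tools for exploring differences in distributional properties between two samples: nonparametric approach. {\it arXiv}:2503.01671.

\item Dvoretzky, A., Kiefer, J. \& Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. {\it Annals of Mathematical Statistics} {\bf 27}, 642--669.

\item Hajek, B. \& Kang, X. (2022). Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. {\it arXiv}:2202.01956.

\item Hsieh, F. \& Turnbull, B.W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. {\it Annals of Statistics} {\bf 24}, 25--40.

\item Ledwina, T. (2026). On weighted Kolmogorov-Smirnov-type tests for the two-sample problem. {\it arXiv}:2612.05321.

\item Ledwina, T. \& Zagda\'nski, A. (2024). ODC and ROC curves, comparison curves and stochastic dominance. {\it International Statistical Review} {\bf 92}, 431--454.

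\item Millar, P.W. (1979). Asymptotic minimax theorems for the sample distribution function. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 48}, 233--252.

\item M\"uller, S. (1993). Singular perturbations as a selection criterion for periodic minimizing sequences. {\it Calculus of Variations and Partial Differential Equations} {\bf 1}, 169--204.

\item Phadia, E.G. (1973). Minimax estimation of a cumulative distribution function. {\it Annals of Statistics} {\bf 1}, 1149--1157.

\item Pyke, R. \& Shorack, G.R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff-Savage theorems. {\it Annals of Mathematical Statistics} {\bf 39}, 755--771.
\end{description}

\end{document}
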